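\documentclass[a4paper,10pt]{amsart}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rmq}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xn}{\|x\|_{\max,n}}

\begin{document}
\title{A short proof of the $\ell_1$-oracle inequality for the Lasso in mixtures of multivariate Gaussian regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of Devijver's $\ell_1$-oracle inequality for the Kullback-Leibler risk of the Lasso in a finite mixture of multivariate Gaussian regressions.
One contraction step, applied to the whole model with the penalty kept inside the supremum, separates the components and leaves only averages of independent variables to be bounded.
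No truncation, covering number, chaining or model selection theorem is needed.
The proof also gives the leading constant $1$, and allows a regularization parameter of order $\sqrt{\log(np)/n}$.
\end{abstract}

\maketitle

\section*{Introduction}
A finite mixture of regressions describes a population made of $k$ unobserved groups, each with its own linear relation between the covariates $x\in\R^p$ and the response $Y\in\R^q$.
When $p$ is large compared with the sample size $n$, it is natural to penalize the likelihood by the $\ell_1$-norm of the regression coefficients, as Tibshirani did for least squares in \cite{Tibshirani}.
For a scalar response, St\"adler, B\"uhlmann and van de Geer proved in \cite{Stadler} a sparsity oracle inequality for such an estimator, under a restricted eigenvalue condition and a margin condition.

Both conditions can be dropped if the risk is compared with the best $\ell_1$-penalized risk.
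Inequalities of this kind were obtained by Massart and Meynet in \cite{MassartMeynet} for the linear model, by Meynet in \cite{Meynet} for mixtures with $q=1$, by Devijver in \cite{Devijver} for every $q$, and by Nguyen et al.\ in \cite{Nguyen} for mixtures of experts.
The proofs for mixtures share one plan.
The responses are truncated and the model is cut into $\ell_1$-balls.
On each ball, the empirical process is controlled by concentration, symmetrization, chaining and an entropy bound.
A model selection theorem then puts the balls together, and the truncation error is bounded separately.

In this article, we prove the theorem of \cite{Devijver} directly.
The excess risk is at most the expected supremum of the centered log-likelihood minus the penalty.
The log-likelihood is a Lipschitz function, with constant $\sqrt2$ whatever the response, of a few statistics of the separate components.
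A contraction inequality replaces it by these statistics and leaves the penalty unchanged.
It then remains to compute a variance, and to use the duality between the $\ell_1$ and $\ell_\infty$ norms as for the linear Lasso (see for example \cite{BRT}).

The contraction inequality is known, and we include its short proof.
It is the vector version, due to Maurer \cite{Maurer}, of the principle of Ledoux and Talagrand \cite{LedouxTalagrand}.
Its proof follows Meir and Zhang \cite{MeirZhang}, and already allows an arbitrary additive term in the supremum.
Rademacher suprema with a negative term are also the main tool of Liang, Rakhlin and Sridharan in \cite{Liang}.
For mixtures of regressions, the closest argument is that of van de Geer in \cite{VDG}, who derives a multivariate contraction theorem from the majorizing measure theorem, applies it on $\ell_1$-balls, and concludes by concentration and peeling.
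Yan, Yin and Sarkar use Maurer's inequality in \cite{Yan} to study the gradient EM algorithm for Gaussian mixtures.
Our contribution is the choice of the statistics, and the observation that the penalty can serve as the additive term.

Section \ref{framework} describes the model, and Section \ref{oracle} states the inequality.
In Section \ref{proof} we deduce it from two propositions, which are proved in Section \ref{proofProp}.
Section \ref{details} treats the case of a single observation and gives an example concerning the constants.

\section{Notations and framework}
\label{framework}
For a vector or a matrix $A$, we write $|A|_1$ for the sum and $|A|_\infty$ for the maximum of the absolute values of its entries.
The entrywise inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is the Euclidean norm.
A \emph{sign} is a uniform variable on $\{-1,1\}$, and a \emph{sign vector} has independent signs as coordinates.
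All the signs we introduce are independent of each other and of the other random variables.

\subsection{Finite mixture regression model}
The covariates $x_1,\ldots,x_n\in\R^p$ are fixed.
The responses $Y_1,\ldots,Y_n\in\R^q$ are independent, and $Y_i$ has density $s_0(\cdot|x_i)$.
A parameter $\xi=(\pi_r,\beta_r,\Sigma_r)_{1\le r\le k}$ consists of positive weights $\pi_r$ with sum $1$, matrices $\beta_r\in\R^{q\times p}$, and symmetric positive definite matrices $\Sigma_r\in\R^{q\times q}$.
It defines the conditional density
$$s_\xi(y|x)=\sum_{r=1}^k\frac{\pi_r}{(2\pi)^{q/2}\det(\Sigma_r)^{1/2}}\exp\left(-\frac12(y-\beta_rx)^t\Sigma_r^{-1}(y-\beta_rx)\right).$$

\subsection{Boundedness assumption}
Let $A_\beta,A_\Sigma,\tilde A_\Sigma,a_\Sigma,a_\pi$ be positive constants.
Let $\tilde\Xi$ be any set of parameters which satisfy, for all $i$, $r$ and $z\in\{1,\ldots,q\}$,
\begin{equation}
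\label{bounds}
|\beta_rx_i|_\infty\le A_\beta,\qquad (\Sigma_r^{-1})_{z,z}\le A_\Sigma,\qquad (\Sigma_r)_{z,z}\le v:=\tilde A_\Sigma\wedge\frac1{a_\Sigma},\qquad \pi_r\ge a_\pi .
\end{equation}
The model is $S=\{s_\xi,\ \xi\in\tilde\Xi\}$, and as in \cite{Devijver} it contains $s_0$.

These bounds are the part of assumption (1.2) of \cite{Devijver} that we need.
As printed, that assumption cannot be met: it bounds the means through an infimum over $x\in\R^p$, which is zero, and it asks that all entries of $\Sigma_r$ and $\Sigma_r^{-1}$ be positive, which forces $q=1$.
We therefore bound the means at the design points, and keep only consequences of the printed covariance bounds.
In particular, if all entries of $\Sigma_r$ are positive and those of $\Sigma_r^{-1}$ are at least $a_\Sigma$, then $1=(\Sigma_r\Sigma_r^{-1})_{z,z}\ge a_\Sigma(\Sigma_r)_{z,z}$.
Every bound in \eqref{bounds} is used in \cite{Devijver}, this last one in the proof of Proposition 3.3 there.
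Our assumption also covers the formulation of \cite{Nguyen}, in which the eigenvalues of $\Sigma_r^{-1}$ lie in $[a_\Sigma,A_\Sigma]$.

\subsection{Penalized maximum likelihood estimator}
The loss is the average Kullback-Leibler divergence
$$KL_n(s_0,s)=\frac1n\sum_{i=1}^n\int_{\R^q}\log\left(\frac{s_0(y|x_i)}{s(y|x_i)}\right)s_0(y|x_i)\,dy.$$
Put $|s_\xi|_1=\sum_{r=1}^k|\beta_r|_1$.
For $\lambda>0$, the Lasso estimator is $\hat s(\lambda)=s_{\hat\xi}$, where $\hat\xi$ is any measurable choice of
$$\hat\xi\in\underset{\xi\in\tilde\Xi}{\operatorname{argmin}}\left\{-\frac1n\sum_{i=1}^n\log s_\xi(Y_i|x_i)+\lambda|s_\xi|_1\right\}.$$

\section{Oracle inequality}
\label{oracle}
Let
$$\xn=\Big(\frac1n\sum_{i=1}^n|x_i|_\infty^2\Big)^{1/2},\qquad
B_n=\left(A_\Sigma\vee\frac1{a_\pi}\right)\left(1+4(q+1)A_\Sigma\left(A_\beta^2+\frac{\log n}{a_\Sigma}\right)\right).$$
The following is Theorem 2.1 of \cite{Devijver}, with values for its two constants.

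\begin{theo}
\label{main}
Let $\kappa\ge23$, and suppose that
\begin{equation}
\label{lambda}
\lambda\ge\kappa B_n\sqrt{\frac kn}\left(1+q\xn\log(n)\sqrt{k\log(2p+1)}\right).
\end{equation}
Then, for any $a_\beta\geq0$,
\begin{align*}
E[KL_n(s_0,\hat s(\lambda))]\le{}&(1+\kappa^{-1})\inf_{\xi\in\tilde\Xi}\big(KL_n(s_0,s_\xi)+\lambda|s_\xi|_1\big)+\lambda\\
&+\kappa'\sqrt{\frac kn}\left[\frac{e^{-\frac12-\frac14a_\beta^2a_\Sigma}\pi^{q/2}a_\pi}{(qA_\Sigma)^{q/2}}\sqrt{2q}+B_n\,k\,(1+A_\beta+\tilde A_\Sigma)^2\right],
\end{align*}
with $\kappa'=10q$ if $n\ge2$, and $\kappa'=2q^2$ if $n=1$.
If $\xn\log n\ge1/2$, one can take $\kappa'=0$.
\end{theo}

The theorem puts no condition on the Gram matrix, on the margin, or on the sizes of $p$ and $q$.
Its last assertion applies as soon as $n\ge2$ and the design has an intercept or a standardized column.

\begin{rmq}
In \cite{Devijver}, $\kappa$ is an absolute constant, taken at least $36$ in the proof, whereas $\kappa'$ is only said to be positive.
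The remainder obtained there in the proof of Proposition 3.2 carries a factor $332q$, which is later absorbed in $\kappa'$.
So the factor $q$ is present in both proofs.
We show in Section \ref{example} that, under \eqref{bounds}, no absolute constant $\kappa'$ works for all designs.
\end{rmq}

\section{Proof of the oracle inequality}
\label{proof}
\subsection{Notations}
Put $\Omega_r=\Sigma_r^{-1}$, $\sigma^2=A_\beta^2+v$ and $D=qA_\beta\sqrt{A_\Sigma}$.
Positive definiteness, and Hadamard's inequality applied to $\Sigma_r$ and $\Omega_r$, give
\begin{equation}
\label{matrix}
|\Omega_r|_\infty\le A_\Sigma,\qquad v^{-q}\le\det\Omega_r\le A_\Sigma^q,\qquad\text{hence}\quad A_\Sigma\sigma^2\ge A_\Sigma v\ge1.
\end{equation}
We define the following functions of $\xi$:
$$c_r=\log\pi_r+\frac12\log\frac{\det\Omega_r}{A_\Sigma^q},\qquad
b_{i,r}=c_r-\frac12Y_i^t\Omega_rY_i+Y_i^t\Omega_r\beta_rx_i,\qquad
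m_{i,r}=\Omega_r^{1/2}\beta_rx_i.$$
Expanding the quadratic form in $s_\xi$, and using \eqref{bounds} and \eqref{matrix}, we get
\begin{equation}
\label{expand}
s_\xi(Y_i|x_i)=\Big(\frac{A_\Sigma}{2\pi}\Big)^{q/2}\sum_{r=1}^k\exp\Big(b_{i,r}-\frac12\|m_{i,r}\|_2^2\Big),\qquad\|m_{i,r}\|_2\le D.
\end{equation}
The statistic attached to the observation $i$ and the component $r$ is $\phi_{i,r}=(b_{i,r},Dm_{i,r})\in\R^{1+q}$.

Both $\log s_\xi(Y_i|x_i)$ and $\phi_{i,r}(\xi)$ are continuous in $\xi$, and bounded on $\tilde\Xi$ by a constant times $1+\|Y_i\|_2^2$.
The suprema over $\tilde\Xi$ below are therefore integrable, and can be taken over a countable dense subset.

\subsection{Main propositions}
We prove the following inequality, which is sharper than Theorem \ref{main} for $n\geq2$.

\begin{theo}
\label{sharp}
Let $R_n=\frac5{\sqrt n}\big(\log\frac1{a_\pi}+4q^2A_\Sigma\sigma^2\big)$. If
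\begin{equation}
\label{lambdaSharp}
\lambda\ge15\,q^{3/2}A_\Sigma\,\sigma\,\xn\sqrt{\frac{\log(4npq^2)}n},
\end{equation}
then
$$E[KL_n(s_0,\hat s(\lambda))]\le\inf_{\xi\in\tilde\Xi}\big(KL_n(s_0,s_\xi)+\lambda|s_\xi|_1\big)+kR_n.$$
\end{theo}

It rests on two propositions.
The first combines symmetrization with the contraction argument of \cite{MeirZhang,Maurer}.
The second concerns a single component.

\begin{prop}
\label{contraction}
Let $T$ be a countable set and $g:T\to(-\infty,0]$ a fixed function.
Let $(f_i,\phi_i)$, $1\le i\le n$, be independent random maps from $T$ to $\R\times\R^d$, with $E\sup_T(|f_i|+\|\phi_i\|_2)<\infty$ and
$$|f_i(\xi)-f_i(\xi')|\le\sqrt2\,\|\phi_i(\xi)-\phi_i(\xi')\|_2\qquad\text{for all }\xi,\xi'\in T.$$
Then, with sign vectors $\epsilon_1,\ldots,\epsilon_n$ in $\R^d$,
$$E\sup_T\Big\{g+\sum_{i=1}^n(f_i-Ef_i)\Big\}\le E\sup_T\Big\{g+5\sum_{i=1}^n\langle\epsilon_i,\phi_i\rangle\Big\}.$$
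\end{prop}

\begin{prop}
\label{component}
Suppose \eqref{lambdaSharp}. For each $r$, with sign vectors $\epsilon_{1,r},\ldots,\epsilon_{n,r}$ in $\R^{1+q}$,
$$E\sup_{\xi\in\tilde\Xi}\Big\{\frac5n\sum_{i=1}^n\langle\epsilon_{i,r},\phi_{i,r}(\xi)\rangle-\lambda|\beta_r|_1\Big\}\le R_n.$$
\end{prop}

\subsection{Proof of Theorem \ref{sharp} from Propositions \ref{contraction} and \ref{component}}
Let $f_i(\xi)=\log s_\xi(Y_i|x_i)$ and $\nu_n=\frac1n\sum_i(f_i-Ef_i)$.
Up to a constant, the criterion minimized by $\hat\xi$ is $KL_n(s_0,s_\xi)-\nu_n(\xi)+\lambda|s_\xi|_1$.
Compare its values at $\hat\xi$ and at a fixed $\psi\in\tilde\Xi$, and use $E\nu_n(\psi)=0$:
\begin{equation}
\label{basic}
E[KL_n(s_0,\hat s(\lambda))]\le KL_n(s_0,s_\psi)+\lambda|s_\psi|_1+E\sup_{\xi\in\tilde\Xi}\big\{\nu_n(\xi)-\lambda|s_\xi|_1\big\}.
\end{equation}
The map $u\mapsto\log\sum_re^{u_r}$ is $1$-Lipschitz for $|\cdot|_\infty$, and $m\mapsto\frac12\|m\|_2^2$ is $D$-Lipschitz on the Euclidean ball of radius $D$.
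So, by \eqref{expand} and with $\phi_i=(\phi_{i,1},\ldots,\phi_{i,k})$,
$$|f_i(\xi)-f_i(\xi')|\le\max_r\big(|b_{i,r}(\xi)-b_{i,r}(\xi')|+D\|m_{i,r}(\xi)-m_{i,r}(\xi')\|_2\big)\le\sqrt2\,\|\phi_i(\xi)-\phi_i(\xi')\|_2.$$
By Proposition \ref{contraction} with $g(\xi)=-n\lambda|s_\xi|_1$, the last term of \eqref{basic} is at most
$$E\sup_{\xi\in\tilde\Xi}\sum_{r=1}^k\Big\{\frac5n\sum_{i=1}^n\langle\epsilon_{i,r},\phi_{i,r}(\xi)\rangle-\lambda|\beta_r|_1\Big\}.$$
By Proposition \ref{component}, this is at most $kR_n$. \qed

\subsection{Proof of Theorem \ref{main}}
Only constants remain to be compared.
Let $n\ge2$, so that $\log n\ge2/3$; the case $n=1$ is in Section \ref{single}.
Since $v\le1/a_\Sigma$, we have $B_n\ge(A_\Sigma\vee a_\pi^{-1})(1+2qA_\Sigma\sigma^2)$.
Moreover $a_\pi\le1$, so $A_\Sigma\vee a_\pi^{-1}\ge\sqrt{A_\Sigma}\ge1/\sigma$ by \eqref{matrix}. Hence
\begin{equation}
\label{Bn}
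B_n\ge2qA_\Sigma\sigma\qquad\text{and}\qquad B_n\ge a_\pi^{-1}+2qA_\Sigma\sigma^2.
\end{equation}
The sum of three numbers not less than $1$ is at most three times their product, so
$$\log(4npq^2)\le\log(2p+1)+2\log n+q\le6q\log(n)\log(2p+1)\le9q\log^2(n)\log(2p+1).$$
With the first bound in \eqref{Bn} and $2\kappa/3\ge15$, this shows that \eqref{lambda} implies \eqref{lambdaSharp}.
The second bound gives $R_n\le10qB_n/\sqrt n$. Theorem \ref{sharp} thus yields
$$E[KL_n(s_0,\hat s(\lambda))]\le\inf_{\xi\in\tilde\Xi}\big(KL_n(s_0,s_\xi)+\lambda|s_\xi|_1\big)+\frac{10qkB_n}{\sqrt n},$$
which implies the stated inequality with $\kappa'=10q$.
If $\xn\log n\ge1/2$, the last term is at most $\lambda$ by \eqref{lambda}, and $\kappa'=0$ suffices. \qed

\section{Proofs of Propositions \ref{contraction} and \ref{component}}
\label{proofProp}
\subsection{Proof of Proposition \ref{contraction}}
Let $(f_i')$ be an independent copy of $(f_i)$, and let $\eta_1,\ldots,\eta_n$ be signs.
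Jensen's inequality and the symmetry of $f_i-f_i'$, followed by the splitting $g=g/2+g/2$, give
$$E\sup_T\Big\{g+\sum_i(f_i-Ef_i)\Big\}\le E\sup_T\Big\{g+\sum_i\eta_i(f_i-f_i')\Big\}\le E\sup_T\Big\{g+2\sum_i\eta_if_i\Big\}.$$
We now replace $2\eta_if_i$ by $Z_i=5\langle\epsilon_i,\phi_i\rangle$, for one index $i$ at a time.
Conditionally on everything except $\eta_i$ and $\epsilon_i$, the other terms form a fixed function $h$, bounded above.
It is enough to show that, for this conditional expectation,
\begin{equation}
\label{step}
E\sup_T(h+2\eta_if_i)\le E\sup_T(h+Z_i).
\end{equation}
For $w\in\R^d$, the variable $X=\langle\epsilon_i,w\rangle$ satisfies $EX^2=\|w\|_2^2$ and $EX^4\le3\|w\|_2^4$.
H\"older's inequality $(EX^2)^3\le(E|X|)^2EX^4$ then gives Khintchine's bound $\|w\|_2\le\sqrt3\,E|X|$.
Since $2\sqrt6\le5$, we get, for all $\xi,\xi'\in T$,
\begin{align*}
(h+2f_i)(\xi)+(h-2f_i)(\xi')&\le E\big[h(\xi)+h(\xi')+|Z_i(\xi)-Z_i(\xi')|\big]\\
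&\le E\big[\sup_T(h+Z_i)+\sup_T(h-Z_i)\big]=2E\sup_T(h+Z_i).
\end{align*}
The supremum of the left-hand side over $(\xi,\xi')$ is $2E\sup_T(h+2\eta_if_i)$, which proves \eqref{step}. \qed

\subsection{Proof of Proposition \ref{component}}
We drop the index $r$, and write $\epsilon_i=(\eta_i,\zeta_i)\in\R\times\R^q$.
The law of $Y_{i,z}$ is a mixture of laws $\mathcal N(\mu,w)$ with $\mu^2+w\le\sigma^2$.
Since $\mu^4+6\mu^2w+3w^2\le3\sigma^4$ and $\cosh(u\mu)e^{u^2w/2}\le e^{u^2\sigma^2/2}$, we have
\begin{equation}
\label{moments}
EY_{i,z}^2\le\sigma^2,\qquad EY_{i,z}^4\le3\sigma^4,\qquad Ee^{u\eta_iY_{i,z}}\le e^{u^2\sigma^2/2}\quad\text{for all }u\in\R.
\end{equation}
Split $\frac1n\sum_i\langle\epsilon_i,\phi_i\rangle=U+W$, where
$$U=\frac1n\sum_i\eta_i\Big(c-\frac12Y_i^t\Omega Y_i\Big),\qquad
W=\frac1n\sum_i\big(\eta_iY_i^t\Omega\beta x_i+D\zeta_i^t\Omega^{1/2}\beta x_i\big).$$

The term $U$ is bounded by a variance computation.
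By \eqref{matrix}, $|c|\le\log\frac1{a_\pi}+\frac q2\log(A_\Sigma v)\le\log\frac1{a_\pi}+\frac12q^2A_\Sigma\sigma^2$.
Hence, by \eqref{moments},
\begin{equation}
\label{U}
E\sup_{\tilde\Xi}U\le\sup_{\tilde\Xi}|c|\;E\Big|\frac1n\sum_i\eta_i\Big|+\frac{A_\Sigma}2\sum_{z,z'}E\Big|\frac1n\sum_i\eta_iY_{i,z}Y_{i,z'}\Big|
\le\frac{\log\frac1{a_\pi}+2q^2A_\Sigma\sigma^2}{\sqrt n}.
\end{equation}

The term $W$ is absorbed by the penalty, except on an event of small probability. Write
$$W=\langle\Omega\beta,G\rangle+D\langle\Omega^{1/2}\beta,H\rangle,\qquad G=\frac1n\sum_i\eta_iY_ix_i^t,\qquad H=\frac1n\sum_i\zeta_ix_i^t.$$
Let $\tau=\xn\sqrt{2\log(4npq^2)/n}$ and $\mathcal T=\{|G|_\infty\le\sigma\tau,\ |H|_\infty\le\tau\}$.
By \eqref{moments} and $\cosh u\le e^{u^2/2}$, each of the $2pq$ entries $X$ of $G/\sigma$ and $H$ satisfies $Ee^{uX}\le\exp(u^2\xn^2/(2n))$.
Chernoff's bound gives $P(|X|>\tau)\le2/(4npq^2)$, so $P(\mathcal T^c)\le1/(nq)$.

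The columns of $\Omega$ have $\ell_1$-norm at most $qA_\Sigma$.
The column $z$ of $\Omega^{1/2}$ has Euclidean norm $\sqrt{\Omega_{z,z}}$, hence $\ell_1$-norm at most $\sqrt{qA_\Sigma}$.
Therefore, on $\mathcal T$ and for every $\xi\in\tilde\Xi$,
$$5W\le5\big(qA_\Sigma\sigma+D\sqrt{qA_\Sigma}\big)\tau|\beta|_1\le10q^{3/2}A_\Sigma\sigma\tau|\beta|_1\le\lambda|\beta|_1,$$
by \eqref{lambdaSharp} and $10\sqrt2\le15$.
Outside $\mathcal T$, we use the bounds $|\Omega\beta x_i|_\infty\le qA_\Sigma A_\beta$ and $\|\Omega^{1/2}\beta x_i\|_2\le D$, which give
$$W\le\overline W:=\frac{qA_\Sigma A_\beta}n\sum_i|Y_i|_1+\sqrt q\,D^2.$$
By \eqref{moments}, $(E\overline W^2)^{1/2}\le q^2A_\Sigma A_\beta\sigma+q^{5/2}A_\Sigma A_\beta^2\le2q^{5/2}A_\Sigma\sigma^2$.
The Cauchy-Schwarz inequality now yields
\begin{equation}
\label{W}
E\sup_{\tilde\Xi}\{5W-\lambda|\beta|_1\}\le5E\big[\overline W\mathbf 1_{\mathcal T^c}\big]\le\frac{10q^2A_\Sigma\sigma^2}{\sqrt n}.
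\end{equation}
Adding \eqref{W} to five times \eqref{U} gives the bound $R_n$. \qed

\section{Some details}
\label{details}
\subsection{The case $n=1$}
\label{single}
Here Theorem \ref{main} holds with any element of $S$ in place of $\hat s(\lambda)$.
By joint convexity, $KL_1(s_0,s_\xi)$ is at most the largest divergence between a component $\mathcal N(\mu^0,\Sigma^0)$ of $s_0(\cdot|x_1)$ and a component $\mathcal N(\mu,\Sigma)$ of $s_\xi(\cdot|x_1)$.
By \eqref{bounds} and \eqref{matrix}, twice this divergence is
$$\operatorname{tr}(\Sigma^{-1}\Sigma^0)-q+(\mu-\mu^0)^t\Sigma^{-1}(\mu-\mu^0)+\log\frac{\det\Sigma}{\det\Sigma^0}
\le q^2A_\Sigma v+4q^2A_\Sigma A_\beta^2+q\log(A_\Sigma v).$$
Hence $KL_1(s_0,s_\xi)\le2q^2A_\Sigma\sigma^2\le2q^2B_1(1+A_\beta+\tilde A_\Sigma)^2$. \qed

\subsection{The dependence of $\kappa'$ on $q$}
\label{example}
This example is not used in the proof.
Take $k=p=1$, $q=2n$, all $x_i=0$ and $Y_i\sim\mathcal N(0,I_q)$.
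Let $\tilde\Xi$ be the set of parameters for which the eigenvalues of $\Omega=\Sigma^{-1}$ lie in $[1,2]$.
Then \eqref{bounds} holds with $A_\Sigma=2$ and all other constants equal to $1$.
With equality in \eqref{lambda}, the bound of Theorem \ref{main} is $O((\kappa+\kappa')\sqrt n\log n)$.

The estimator $\hat\Omega$ minimizes $\operatorname{tr}(\Omega\Gamma)-\log\det\Omega$, where $\Gamma=\frac1n\sum_iY_iY_i^t$.
By Hadamard's inequality and its equality case, $\hat\Omega$ is diagonal in an orthonormal eigenbasis of $\Gamma$.
It thus has the eigenvalue $2$ on the kernel of $\Gamma$, whose dimension is at least $n$.
Each eigenvalue $\omega$ of $\hat\Omega$ contributes $(\omega-1-\log\omega)/2\ge0$ to the loss, so $KL_n(s_0,\hat s(\lambda))\ge n(1-\log2)/2$.
For a fixed $\kappa$, the constant $\kappa'$ must therefore be at least of order $\sqrt q/\log q$.

\begin{thebibliography}{99}

\bibitem{BRT}
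P.~Bickel, Y.~Ritov and A.~Tsybakov.
Simultaneous analysis of Lasso and Dantzig selector.
\emph{Ann. Statist.}, 37:1705--1732, 2009.

\bibitem{Devijver}
E.~Devijver.
An $\ell_1$-oracle inequality for the Lasso in finite mixture of multivariate Gaussian regression models.
arXiv:1410.4682, 2014. Statements and numbering refer to this preprint.
Journal version: \emph{ESAIM Probab. Stat.}, 19:649--670, 2015.

\bibitem{LedouxTalagrand}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{Liang}
T.~Liang, A.~Rakhlin and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015.

\bibitem{MassartMeynet}
P.~Massart and C.~Meynet.
An $\ell_1$-oracle inequality for the Lasso.
arXiv:1007.4791, 2010.

\bibitem{Maurer}
A.~Maurer.
A vector-contraction inequality for Rademacher complexities.
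In \emph{Algorithmic Learning Theory}, 2016. arXiv:1605.00251.

\bibitem{MeirZhang}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem{Meynet}
C.~Meynet.
An $\ell_1$-oracle inequality for the Lasso in finite mixture Gaussian regression models.
\emph{ESAIM Probab. Stat.}, 17:650--671, 2013.

\bibitem{Nguyen}
T.~Nguyen, H.~D. Nguyen, F.~Chamroukhi and G.~J. McLachlan.
Non-asymptotic oracle inequalities for the Lasso in high-dimensional mixture of experts.
arXiv:2009.10622, 2020.

\bibitem{Stadler}
N.~St\"adler, P.~B\"uhlmann and S.~van de Geer.
$\ell_1$-penalization for mixture regression models.
\emph{TEST}, 19:209--256, 2010.

\bibitem{Tibshirani}
R.~Tibshirani.
Regression shrinkage and selection via the lasso.
\emph{J. Roy. Statist. Soc. Ser. B}, 58:267--288, 1996.

\bibitem{VDG}
S.~van de Geer.
Generic chaining and the $\ell_1$-penalty.
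arXiv:1205.3703, 2012.

\bibitem{Yan}
B.~Yan, M.~Yin and P.~Sarkar.
Convergence analysis of gradient EM for multi-component Gaussian mixture.
arXiv:1705.08530, 2017.

\end{thebibliography}
\end{document}
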